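# A Short Proof of the Regret Upper Bound for Restless Rising Concave Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless *rising concave* bandit, the expected reward of every arm is an unknown non-decreasing concave function of time. Migali, Mussi, Genalti, and Metelli (2025) introduced the algorithm `RC-BE`($\alpha$) for this problem and bounded its regret by $\widetilde{\mathcal O}(T^{7/11})$. We derive their theorem from two elementary lemmas. The key observation is that the minimum of two concave reward curves is concave, and that every crossing of the curves is paid for by a drop in its slope. These drops telescope, so crossings never have to be counted. The argument also gives a stronger bound: with $\alpha=4$, the unchanged algorithm has regret $\widetilde{\mathcal O}(T^{3/5})$, which matches the known lower bound. We recover the original explicit inequality except in a degenerate regime, where the horizon ends within the first three windows and the inequality can be false.

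## 1 Introduction

In a Multi-Armed Bandit (MAB, Lattimore and Szepesvári, 2020), a learner repeatedly pulls one of $K$ arms and observes a noisy reward. The problem is *restless* when the expected rewards change with time. If only their total variation is bounded, the minimax regret over $T$ rounds has order $T^{2/3}$ (Besbes et al., 2014). Migali et al. (2025) showed that non-decreasing concave expected rewards make learning strictly easier. Their main theorem (Theorem 4.4) bounds the regret of `Rising Concave Budgeted Exploration` (`RC-BE`($\alpha$)) by $\widetilde{\mathcal O}(T^{7/11})$.

| | Source | Policy | Result |
|---|---|---|---|
| **Lower Bound** | Migali et al. 2025 (Thm. 3.3) | any | $\Omega(T^{3/5})$ |
| **Upper Bounds** | Migali et al. 2025 (Thm. 4.4); **this work** (Cor. 3.4) | `RC-BE`($8/3$) | $\widetilde{\mathcal O}(T^{7/11})$ |
| | **This work** (Cor. 3.5) | `RC-BE`($4$) | $\widetilde{\mathcal O}(T^{3/5})$ |

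Table 1: Regret bounds for restless rising concave MABs.

**Motivation.** The original proof, the only one we know of, uses fifteen auxiliary results. It groups the arms by the transitive closure of a crossing relation and bounds the diameters of the groups. It then counts the windows with a large diameter by solving a multivariate minimization problem, and finally balances a threshold.

> **Question**: Can the regret of `RC-BE`($\alpha$) be bounded *without counting crossings*?

**Original Contribution.** We show that it can.

- Lemma 3.1 reduces the regret in a window to the gaps between pairs of arms that cross, by following the chain of eliminations. It needs no equivalence classes.
- Lemma 3.2 bounds a weighted sum of these gaps over all windows at once. One summation by parts replaces the diameter bound, the counting argument, and the threshold.
- Together they give Theorem 3.3, from which we read off both the original bound (Corollary 3.4) and the optimal rate (Corollary 3.5).

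No result of Migali et al. (2025) is used in the proofs, and we do not reprove their lower bounds. Appendix A reviews related works and credits the borrowed ideas. Appendix B contains the proofs. Appendix C explains why the original statement needs a small proviso.

## 2 Setting

Write $[\![a,b]\!]:=\{a,\dots,b\}$ and $[\![b]\!]:=[\![1,b]\!]$. An instance $\boldsymbol\nu$ has $K\ge2$ arms. In round $t\ge1$, the learner pulls $I_t\in[\![K]\!]$ and observes $X_{I_t,t}$. Rewards are independent across rounds. Each $X_{i,t}$ has mean $\mu_i(t)\in[0,1]$ and is $\sigma$-subgaussian, i.e., $\mathbb E[\exp(\lambda(X_{i,t}-\mu_i(t)))]\le \exp(\lambda^2\sigma^2/2)$ for all $\lambda\in\mathbb R$.

**Rising Concave Bandits.** The following assumption is in force throughout.

**Assumption 2.1.** *For every arm $i$, the increments $\gamma_i(t):=\mu_i(t+1)-\mu_i(t)$, $t\ge 1$, are non-negative and non-increasing.*

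**Learning Problem.** A policy $\pi$ is evaluated through its expected cumulative regret:

$$R_{\boldsymbol\nu}(\pi,T):=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_i(t)-\mu_{I_t}(t)\Big).$$

**Instances Characterization.** The *cumulative increment* is $\Upsilon_{\boldsymbol\nu}(1,T):=\sum_{t=1}^{T-1}\max_i\gamma_i(t)$. We set $U:=\min\{1,\Upsilon_{\boldsymbol\nu}(1,T)\}$, so that $\mu_i(T)-\mu_i(1)\le U$ for every arm. A *variation budget* is a known number $V_T\in(0,K]$ with $\Upsilon_{\boldsymbol\nu}(1,T)\le V_T$.

## 3 Upper Bound for the Rising Concave Setting

**Algorithm.** We recall `RC-BE`($\alpha$), where $\alpha\ge1$. Time is divided into consecutive windows. Window $w\ge1$ has width $\Delta_w$ and budget $B_w$ given by:

$$\Delta_w:=\lceil w^\alpha\rceil,\qquad B_w:=2+2\eta_w,\qquad\text{where }\ \eta_w:=2\sigma\sqrt{\Delta_w\ln(2K\Delta_w)}.$$

> **Algorithm 1** `RC-BE`($\alpha$) (Migali et al., 2025).
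>
> At the start of window $w$, declare all arms alive and set $\hat S_i\leftarrow0$ for all $i$. Repeat this *cycle* until the window ends:
> 1. Pull each alive arm $i$ once, in any order, and add its reward to $\hat S_i$.
> 2. Let the *leader* be an alive arm $i$ with the largest $\hat S_i$. Eliminate every alive arm $j$ with $\hat S_i-\hat S_j>B_w$.

**Regret Analysis.** Let $e_w:=\Delta_1+\dots+\Delta_w$, with $e_0:=0$, and let $n$ be the index of the window containing round $T$. For $w\in[\![n]\!]$, let $\mathcal T_w:=[\![e_{w-1}+1,\min\{e_w,T\}]\!]$, and let $R_w$ be the expected regret incurred in these rounds. The analysis needs one definition.

**Definition 3.1** (Crossing Gap). *Two arms $i\neq j$ cross in window $w$ if each of $\mu_i$ and $\mu_j$ equals $\min\{\mu_i,\mu_j\}$ at some round of $\mathcal T_w$. Their crossing gap is $c_w(i,j):=\max_{t\in\mathcal T_w}|\mu_i(t)-\mu_j(t)|$ if they cross, and $c_w(i,j):=0$ otherwise.*

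With high probability, an arm is eliminated only by an arm that was truly better at some round of the window. If the eliminated arm later becomes the better one, the two have crossed. This gives the first lemma.

**Lemma 3.1.** *For every $w\in[\![n]\!]$:*

$$R_w\le\underbrace{2KB_w}_{\text{Exploration}}+\underbrace{|\mathcal T_w|\sum_{i<j}c_w(i,j)}_{\text{Commitment}}.$$

Concavity enters only through the second lemma. Two curves that cross can move apart within the window only if their minimum bends there, and a concave function never regains the slope it has lost.

**Lemma 3.2.** *For all arms $i\ne j$, we have $c_w(i,j)\le U$ for every $w\in[\![n]\!]$, and:*

$$\sum_{w=2}^n\frac{e_{w-1}}{\Delta_w}\,c_w(i,j)\le U.$$

Summing over the windows gives the main result.

**Theorem 3.3** (Upper Bound). *For all $\alpha\ge1$ and $T\ge1$:*

$$R_{\boldsymbol\nu}(\texttt{RC-BE}(\alpha),T)\le24\alpha(1+\sigma)K\sqrt{\ln(2KT)}\;T^{\frac{1+\alpha/2}{1+\alpha}}+76\alpha^2K^2U\,T^{\frac{\alpha-1}{1+\alpha}}+2KB_n.\tag{1}$$

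The last term is the exploration cost of the window in progress at round $T$. The original bound absorbs it unless that window is much longer than the whole horizon.

**Corollary 3.4** (Theorem 4.4 of Migali et al., 2025). *Let $\alpha\ge1$ and $T\ge24$. Suppose that $\Delta_n\le T^{3/2}$, which is automatic when $T\ge3^\alpha$. Then:*

$$R_{\boldsymbol\nu}(\texttt{RC-BE}(\alpha),T)\le2^{15}\alpha^3\big(\ln(\alpha KT^3)\big)^{\frac32}\Big((1+\sigma)K^3T^{\frac{3\alpha/4}{1+\alpha}}+K^3T^{\frac{5\alpha/4-1}{1+\alpha}}\Upsilon_{\boldsymbol\nu}(1,T)+(1+\sigma)KT^{\frac{1+\alpha/2}{1+\alpha}}\Big).\tag{2}$$

*For $\alpha'=8/3$, this holds for every $T\ge24$ and reads:*

$$\widetilde{\mathcal O}\Big((1+\sigma)K^3T^{\frac6{11}}+K^3T^{\frac7{11}}\Upsilon_{\boldsymbol\nu}(1,T)+(1+\sigma)KT^{\frac7{11}}\Big).$$

*Given a variation budget $V_T$, let $\rho:=K^2V_T/(1+\sigma)$ and assume $T\ge\max\{\rho^{-4/3}+1,\rho^{8/5}\}$. For $\alpha''=\frac{8-4\log_T\rho}{3+4\log_T\rho}$, the bound (2) reads:*

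$$\widetilde{\mathcal O}\Big((1+\sigma)^{\frac{14}{11}}K^{\frac{27}{11}}T^{\frac6{11}}V_T^{-\frac3{11}}+(1+\sigma)^{\frac9{11}}K^{\frac{15}{11}}T^{\frac7{11}}V_T^{\frac2{11}}\Big).$$

As in the original statement, $\widetilde{\mathcal O}$ drops the prefactor of (2). We keep $1+\sigma$ where the original abbreviates it to $\sigma$.

The proviso $\Delta_n\le T^{3/2}$ is absent from the original statement. Appendix C shows that **(2) is false without a proviso**, and that the exponent $3/2$ cannot be increased. It also shows that we obtain (2) wherever the original argument applies, and for all $T\ge24$ when $\alpha\le80$.

The second term of (1) has a smaller exponent than its counterpart in (2). Longer windows are therefore affordable.

**Corollary 3.5** (Optimal Rate). *For all $T\ge1$, with no knowledge of $T$ or $V_T$:*

$$R_{\boldsymbol\nu}(\texttt{RC-BE}(4),T)=\mathcal O\Big(\big((1+\sigma)K\sqrt{\ln(2KT)}+K^2U\big)\,T^{\frac35}\Big).$$

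For comparison, let $\sigma\ge1$ and $T\ge2^{10}\sigma^2K\min\{1,V_T\}^{-2}$. Every deterministic policy then suffers regret at least $2^{-14}\sigma^{4/5}K^{2/5}\min\{1,V_T\}^{1/5}T^{3/5}$ on some rising concave instance with variation budget $V_T$ (Migali et al., 2025, Thm. 3.3). The dependence on $T$ in Corollary 3.5 is thus optimal up to a factor $\sqrt{\ln T}$.

## 4 Discussion and Conclusions

We bounded the regret of `RC-BE`($\alpha$) by charging each crossing to the slope lost by the minimum of the two curves involved. This shortens the proof of the $\widetilde{\mathcal O}(T^{7/11})$ bound. It also shows that the gap between the exponents $7/11$ and $3/5$, left open by Migali et al. (2025), closes with a different choice of $\alpha$. The optimal dependence on $K$ remains to be determined.

## A Related Works

**Restless Bandits.** Besbes et al. (2014) used periodic restarts to handle a variation budget. Jia et al. (2023) introduced `Budgeted Exploration` and obtained regret $\widetilde{\mathcal O}(T^{3/5})$ for two arms whose means have Lipschitz derivatives. Their potential argument, in which the environment spends a limited resource to cause regret, is the closest precedent for Lemma 3.2. Suk (2024) and Akhtar et al. (2026) study Hölder-smooth gaps. The latter use curvature to bound the growth of a non-negative gap away from one of its zeros, and Equation (5) below is a concave analogue of that step. These smoothness results do not cover our setting, where the curves may have kinks.

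**Rising Bandits.** Heidari et al. (2016) studied noiseless concave rewards that grow with the number of pulls. Metelli et al. (2022) treated noisy rewards, with regret $\widetilde{\mathcal O}(T^{2/3})$ in the restless case. The closest work is Migali et al. (2025). The algorithm, the split into exploration and commitment, and the focus on crossings come from that paper, which builds on Jia et al. (2023). The concentration and exploration steps of Appendix B.1 condense their arguments. The new steps are the elimination chain and Lemma 3.2. Passing from two concave functions to their minimum is a classical device in the theory of differences of convex functions (see Hartman, 1959).

## B Proofs for the Upper Bound

The only external tool is the subgaussian Azuma inequality (e.g., Wainwright, 2019, Thm. 2.19). It states that if $Y_1,\dots,Y_N$ are martingale differences, each $\sigma$-subgaussian given the past, then $\mathbb P(|\sum_k Y_k|>\eta)\le2\exp(-\eta^2/(2N\sigma^2))$.

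### B.1 Proof of Lemma 3.1

**Concentration.** Consider the event that, for every arm $i$ and every $t\in\mathcal T_w$:

$$\Big|\sum_{u\in\mathcal T_w,\,u\le t}\mathbf 1[I_u=i]\,\big(X_{i,u}-\mu_i(u)\big)\Big|\le\eta_w.$$

By Azuma's inequality and a union bound, it fails with probability at most $2K\Delta_w\cdot(2K\Delta_w)^{-2}\le1/\Delta_w$. Its failure thus contributes at most $1$ to $R_w$. From now on, assume that it holds.

Let $t_{i,k}$ be the round of the $k$-th pull of arm $i$ in the window. If arms $i$ and $j$ both take part in cycle $l$, then at the end of that cycle:

$$\Big|\hat S_i-\hat S_j-\sum_{k=1}^l\big(\mu_i(t_{j,k})-\mu_j(t_{j,k})\big)\Big|\le2\eta_w+\sum_{k=1}^l\big|\mu_i(t_{i,k})-\mu_i(t_{j,k})\big|\le2\eta_w+1=B_w-1.\tag{3}$$

The second inequality holds because the cycles are disjoint time intervals and $\mu_i$ is monotone with values in $[0,1]$.

Call an arm a *survivor* if it is still alive at the end of $\mathcal T_w$. Survivors exist, since no cycle eliminates its own leader. Let $a$ be a survivor whose mean at the first round of the window is largest.

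**Exploration.** Suppose that arm $j\neq a$ is pulled $N\ge1$ times in $\mathcal T_w$. It was not eliminated in the first $N-1$ cycles, so $\hat S_a-\hat S_j\le B_w$ after them. By (3), its first $N-1$ pulls lose at most $2B_w-1$ relative to $a$. Its last pull loses at most $1$. Hence:

$$\sum_{t\in\mathcal T_w}\big(\mu_a(t)-\mu_{I_t}(t)\big)\le2(K-1)B_w.$$

**Commitment.** Give each arm $j\ne a$ a parent $p(j)$: the leader that eliminated $j$, or $a$ if $j$ is a survivor. In both cases, $\mu_j(u)\le\mu_{p(j)}(u)$ for some $u\in\mathcal T_w$. For a survivor, this follows from the choice of $a$. For an eliminated arm, $\hat S_{p(j)}-\hat S_j>B_w$ forces the sum on the left of (3), with $i=p(j)$, to be positive. Consequently:

$$\mu_j(t)-\mu_{p(j)}(t)\le c_w(j,p(j))\qquad\text{for all }t\in\mathcal T_w,\tag{4}$$

because a positive left-hand side means that the two arms cross.

A leader outlives the arms it eliminates. Starting from any arm, the chain $j,p(j),p(p(j)),\dots$ therefore reaches $a$ without repetitions. Summing (4) along the chain gives:

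$$\max_k\mu_k(t)-\mu_a(t)\le\sum_{i<j}c_w(i,j)\qquad\text{for all }t\in\mathcal T_w.$$

Sum this over $\mathcal T_w$ and add the exploration and failure costs, which total $2(K-1)B_w+1\le2KB_w$. $\square$

### B.2 Proof of Lemma 3.2

Let $m:=\min\{\mu_i,\mu_j\}$ and $\delta(t):=m(t+1)-m(t)$. A minimum of non-decreasing concave functions is non-decreasing and concave, so $\delta$ is non-negative and non-increasing. Comparing $m$ with the arm that attains the minimum at round $1$ gives $m(T)-m(1)\le U$.

Suppose that the arms cross in window $w$. Pick $t\in\mathcal T_w$ and $k\in\{i,j\}$ with $c_w(i,j)=\mu_k(t)-m(t)$. Pick also $u\in\mathcal T_w$ with $\mu_k(u)=m(u)$. Then:

$$c_w(i,j)=\big(\mu_k(t)-\mu_k(u)\big)-\big(m(t)-m(u)\big).$$

The two brackets both lie in $[0,U]$ or both lie in $[-U,0]$, which proves $c_w(i,j)\le U$.

Now let $w\ge2$ and $J:=[\delta(e_w),\delta(e_{w-1})]$. Since $\mu_k\ge m$ everywhere, with equality at $u$:

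$$\delta(u)\le\gamma_k(u)\le\gamma_k(u-1)\le\delta(u-1).$$

Thus $\gamma_k(u)\in J$. By concavity, the first bracket is at most $\gamma_k(u)(t-u)$. The second equals $s\,(t-u)$ for some $s\in J$, because all increments of $m$ in the window lie in $J$. Therefore:

$$c_w(i,j)\le\Delta_w\big(\delta(e_{w-1})-\delta(e_w)\big).\tag{5}$$

This is trivially true when the arms do not cross. Summing by parts, and using $e_{n-1}<T$:

$$\sum_{w=2}^n\frac{e_{w-1}}{\Delta_w}c_w(i,j)\le\sum_{w=2}^ne_{w-1}\big(\delta(e_{w-1})-\delta(e_w)\big)\le\sum_{w=1}^{n-1}\Delta_w\,\delta(e_w)\le\sum_{t=1}^{T-1}\delta(t)\le U.\qquad\square$$

### B.3 Proof of Theorem 3.3

Let $\beta:=1+\alpha\le2\alpha$. Comparison with an integral gives $e_w\ge w^\beta/\beta$, and so $n-1\le(\beta T)^{1/\beta}$. Call window $w$ *early* if $w\le\beta$, and *late* otherwise. Since $\Delta_w\le2w^\alpha$ and $(1+1/\alpha)^\alpha<3$:

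$$\sum_{w\text{ early}}\Delta_w\le2\beta^\beta,\qquad\qquad\Delta_w\le6(w-1)^\alpha\quad\text{for late }w.\tag{6}$$

We sum the two terms of Lemma 3.1 separately.

**Exploration.** The budgets satisfy:

$$B_w\le4(1+\sigma)\sqrt{\Delta_w\ln(2K\Delta_w)}.\tag{7}$$

For $w<n$, we have $\Delta_w\le\min\{T,2(n-1)^\alpha\}$. Hence:

$$2K\sum_{w<n}B_w\le8\sqrt2\,(1+\sigma)K\sqrt{\ln(2KT)}\,(n-1)^{1+\alpha/2}.$$

As $(n-1)^{1+\alpha/2}\le2\alpha T^{(1+\alpha/2)/\beta}$, this is at most the first term of (1). Window $n$ gives the third term.

**Commitment.** Fix $i<j$ and let $\theta:=(\alpha-1)/\beta=1-2/\beta\in[0,1)$. By (6):

$$\sum_{w\le n\text{ early}}|\mathcal T_w|\le\min\{T,2\beta^\beta\}\le T^\theta(2\beta^\beta)^{1-\theta}\le2\beta^2T^\theta.$$

Each late window $w\le n$ satisfies:

$$\frac{\Delta_w^2}{e_{w-1}}\le36\beta(w-1)^{\alpha-1}\le36\beta^2T^\theta.$$

Apply the first claim of Lemma 3.2 to the early windows and the second to the late ones:

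$$\sum_{w=1}^n|\mathcal T_w|\,c_w(i,j)\le2\beta^2T^\theta U+36\beta^2T^\theta\sum_{w=2}^n\frac{e_{w-1}}{\Delta_w}c_w(i,j)\le38\beta^2T^\theta U.$$

There are at most $K^2/2$ pairs, which gives the second term of (1). $\square$

### B.4 Proofs of Corollaries 3.4 and 3.5

*Proof of Corollary 3.4.* Let $\ell:=\ln(\alpha KT^3)\ge\ln(2KT^{3/2})\ge1$. The first and second terms of (1) are at most the third and second terms of (2), respectively.

For the remaining term, let $Q:=6\beta T^{\alpha/\beta}$. If window $n$ is late, (6) gives $\Delta_n\le Q$. If it is early, (6) gives $T^{1/\beta}\le2\beta$, so $T\le Q$ and $\Delta_n\le T^{3/2}\le Q^{3/2}$. In both cases, (7) yields:

$$2KB_n\le8(1+\sigma)K\sqrt\ell\,Q^{3/4}\le96\alpha(1+\sigma)K\sqrt\ell\;T^{\frac{3\alpha/4}{1+\alpha}}.$$

This is at most the first term of (2), which proves (2).

Next we check that $T\ge3^\alpha$ implies the proviso. If $n\le3$, then $\Delta_n\le\lceil3^\alpha\rceil\le T$. If $n\ge4$, then $n\le(n-1)^{3/2}$ and $(n-1)^\alpha\le T-1$, so $\Delta_n\le(T-1)^{3/2}+1\le T^{3/2}$.

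The claim for $\alpha'$ follows by substitution, since $3^{8/3}<24$. For $\alpha''$, the conditions on $T$ give $-3/4<\log_T\rho\le5/8$, so $\alpha''\ge1$. Put $x:=T^{1/(1+\alpha'')}=T^{3/11}\rho^{4/11}$. The three terms in the parentheses of (2) are at most:

$$(1+\sigma)K^3(T/x)^{3/4},\qquad K^3V_T\,T^{5/4}x^{-9/4},\qquad(1+\sigma)K(Tx)^{1/2}.$$

The first equals $(1+\sigma)K^3T^{6/11}\rho^{-3/11}$, and the other two both equal $(1+\sigma)KT^{7/11}\rho^{2/11}$. Substituting $\rho$ concludes the proof. $\square$

*Proof of Corollary 3.5.* For $\alpha=4$, both exponents in (1) equal $3/5$. By (6), $\Delta_n=\mathcal O(T^{4/5})$. By (7), the term $2KB_n$ is then at most a constant multiple of the first term of (1). $\square$

## C Flaw in the Original Statement for Very Large $\alpha$

Migali et al. (2025) state (2) for all $\alpha\ge1$ and $T\ge24$. This fails when $\alpha$ grows like a large enough multiple of $\ln T$.

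**Counterexample.** Fix $c>3/2$. Take $K=2$ and $\sigma=1$, with constant deterministic rewards $1$ and $0$, and let $\alpha=c\log_2T$. Then $n=2$, $\Delta_2=\lceil T^c\rceil$, and $B_2>T^{c/2}$. After $l$ cycles of the second window, the cumulative rewards differ by $l$, so the worse arm stays alive while $l\le B_2$. The regret is therefore at least $\min\{T^{c/2},(T-2)/2\}$.

On the other hand, $\Upsilon_{\boldsymbol\nu}(1,T)=0$, so the right-hand side of (2) is $\mathcal O(T^{3/4}(\ln T)^{9/2})$. Thus (2) fails for large $T$, and the exponent $3/2$ in our proviso cannot be increased.

**Scope of the Proviso.** The example violates the estimate $e_n\le8\alpha T$, on which the original proof relies (their Equation (22)). Whenever that estimate holds, we obtain (2) as well. Indeed, either $\Delta_n\le T^{3/2}$ and Corollary 3.4 applies, or $T<64\alpha^2$ and (2) follows from $R_{\boldsymbol\nu}\le T$.

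The same trivial bound removes the proviso for $\alpha\le80$. Only the case $T<3^\alpha$ needs checking. There $T^{1/(1+\alpha)}<3$, so the right-hand side of (2) is at least $2^{16}\alpha^3T^{3/4}$. This exceeds $T$, because $3^{\alpha/4}\le2^{16}\alpha^3$ on $[1,80]$: the inequality holds at both endpoints, and $\frac\alpha4\ln3-3\ln\alpha$ is convex. In particular, the flaw does not affect the original $\widetilde{\mathcal O}(T^{7/11})$ rate.
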